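\documentclass[11pt, letterpaper]{article}
\usepackage[utf8]{inputenc}
\usepackage[english]{babel}
\usepackage{amsmath, amsfonts, amssymb, amsthm}
\usepackage[letterpaper, margin=1in]{geometry}

\title{The boolean Hough transform can be computed in linear time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\tp}{\mathrm{top}}
\newcommand{\bt}{\mathrm{bot}}
\newcommand{\sd}{\mathbin{\triangle}}

\begin{document}

\maketitle

\begin{abstract}
The boolean Hough transform of a binary $n\times n$ image tells which of $\Theta(n^2)$ digital straight lines contain a black pixel. Circuits of $\vee$ gates need $\Omega(n^2\log n)$ operations for it, and the best published algorithm we know of uses $O(n^{8/3})$. We compute it exactly in deterministic $O(n^2)$ time on a word RAM. The same bound holds for any $O(n^2)$ strips with $O(n)$ slopes, if each pattern consists of all pixels of its strip and the strip thickness is at least a positive constant. The proof counts the gaps in the projections of the image over all dyadic scales by a free path argument. We also obtain exact ray shooting in a binary image with $O(n^2)$ space and $O(\log^2 n)$ query time and, for polynomially bounded non-negative integer pixel values, a randomized approximation of all ordinary Hough sums with relative error $\varepsilon$ in $O(\varepsilon^{-2}n^2\log^2 n)$ time.
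\end{abstract}

\section{Introduction}

Let $f_{x,y}\in\{0,1\}$ be an $n\times n$ image extended by zeros, and let $[\,\cdot\,]$ denote rounding to the nearest integer. The boolean Hough transform of $f$ is the map
\begin{equation}\label{hough}
(a,b)\mapsto\bigvee_{x=0}^{n-1} f_{x,[ax+b]},\qquad a\in\Big\{0,\frac1{n-1},\dots,1\Big\},\quad b\in\mathbb{Z},\ |b|<n.
\end{equation}
Its zeros are the digital lines which cross a map without meeting an obstacle. Applied to the negative of an image, it finds the lines drawn without a break. The ordinary Hough transform has $\sum$ in place of $\bigvee$.

Direct evaluation of either transform takes $\Theta(n^3)$ operations. Reuse of partial sums reduces this to $O(n^3/\log n)$~\cite{ensemble} and further to $O(n^{8/3})$~\cite{asd2}. The near-linear algorithms replace the digital lines by other patterns. The fast Hough transform (FHT)~\cite{bradyyong, gotz} takes $O(n^2\log n)$ operations, with patterns deviating from straight lines by about $\frac16\log_2 n$~\cite{karpenko}. The algorithm of~\cite{fht2sp} reaches deviation $\frac12+\lambda$ in $O(n^2\log^3 n)$ operations for any fixed $\lambda>0$. Such approximations give no guarantee on the values~(\ref{hough}), where one misplaced pixel may change the answer.

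The boolean transform appears in the work of Khanipov~\cite{khanipov}, who bounded the number of additions from below by proving the stronger fact that circuits of $\vee$ gates need size $\Omega(n^2\log n)$. His bound holds for FHT patterns and for a class of strip patterns containing~(\ref{hough}). A circuit, however, performs the same operations on every image. An algorithm may look at the pixels and abandon a disjunction which already equals one. We ask whether the boolean transform remains hard for such algorithms in the worst case. This question does not seem to have been considered before.

We show that for both FHT patterns and digital lines $O(n^2)$ time is enough, which is linear in the number of pixels. The main result is theorem~\ref{main}. It gives this bound on a word RAM for~(\ref{hough}) and, more generally, for $O(n^2)$ full strips with $O(n)$ slopes and thickness at least a constant. The algorithm keeps the dyadic scheme of the FHT but stores only the borders between occupied and free lines, and it stores them exactly. A single level of the scheme may have $\Theta(n^2)$ such borders. We prove that all $\log_2 n$ levels together still have $O(n^2)$.

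The same construction finds the first black pixel on a query ray in $O(\log^2 n)$ time, using $O(n^2)$ space and preprocessing time (theorem~\ref{query}). For $N$ arbitrary segments, the known near-linear space structures have query time $\sqrt N$ up to logarithmic factors~\cite{wang, chanzheng}. For $N=\Theta(n^2)$ this is essentially the cost of walking along the ray. The query time of~\cite{mms} depends on the geometry near the ray. The structure of~\cite{cddt}, which like ours stores projections of a grid map, is approximate because it rounds the direction. Finally, we obtain algorithms for sums and maxima of grey-level images along exact digital lines (theorems~\ref{approx} and~\ref{max}).

Section~\ref{model} fixes the model and the patterns. Section~\ref{FHT} treats FHT patterns, where the idea is easiest to see. Section~\ref{strips} proves the bound on the number of borders for strips, and section~\ref{algorithm} turns it into algorithms. Grey-level images are considered in section~\ref{grey} and open questions in section~\ref{conclusion}.

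\section{Image patterns and the computational model}\label{model}

The {\slshape image} is the set $I=\{0,\dots,n-1\}^2$ of {\slshape pixels} $p=(x_p,y_p)$, and $P\subseteq I$ is the set of {\slshape black} pixels. We assume $n=2^d\geqslant4$. For strips this is no restriction, since the image can be padded with white pixels. A {\slshape pattern} is a subset of $I$. The {\slshape boolean transform} for a family of patterns tells, for each pattern $T$, whether $T\cap P\ne\varnothing$.

Time and space refer to the RAM with words of $\Theta(\log n)$ bits and unit cost arithmetic and bitwise operations. Each pixel and each output value occupies a word. Slopes, interval ends and ray origins given to an algorithm are rational numbers with $O(\log n)$ bits. We consider slopes in $[0,1]$ only, as the other directions are handled by reflecting the image.

\begin{definition}
The projection of a pixel $p$ at slope $a$ is $\pi_a(p)=y_p-ax_p$. For a bounded interval $J$, each end of which may be open or closed, the full strip of slope $a$ and thickness $|J|$ is
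$$S(a,J)=\{p\in I\mid \pi_a(p)\in J\}.$$
\end{definition}

All projections lie in $(-n,n)$. Throughout the paper we fix a constant $\gamma\in\{1,\frac12,\frac14,\dots\}$, and the word {\slshape strip} means a full strip of thickness at least $\gamma$. Constants in $O(\cdot)$ may depend on $\gamma$.

\begin{definition}
A Hough family is a list of $O(n^2)$ strips having $O(n)$ distinct slopes and grouped by slope.
\end{definition}

The digital line $y=[ax+b]$ is the strip with $J=(b-\frac12,b+\frac12]$, so the patterns of~(\ref{hough}) form a Hough family. The pixels within Euclidean distance $C/2$ of the line $y=ax+b$ form a full strip of thickness $C\sqrt{1+a^2}$. The centers of the closed unit squares met by this line form the full strip with
\begin{equation}\label{squares}
J=\Big[b-\frac{1+a}2,\ b+\frac{1+a}2\Big].
\end{equation}

\begin{remark}
A strip pattern in the sense of~\cite{khanipov} may be an arbitrary subset of a strip. Our algorithms do not cover such subsets.
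\end{remark}

A {\slshape block of order} $k$, $0\leqslant k\leqslant d$, is a set of columns $B=\{i2^k,\dots,(i+1)2^k-1\}$. We write $P_B$ for the black pixels in these columns and, when $k\geqslant1$, $B'$ and $B''$ for the left and right halves of $B$.

\section{Fast Hough transform}\label{FHT}

In this section the vertical coordinate is taken modulo $n$. For a block $B$ of order $k$, a number $0\leqslant t<2^k$ and $s\in\mathbb{Z}_n$, the pattern $H(B,t,s)$ is defined by $H(\{x\},0,s)=\{(x,s)\}$ and
\begin{equation}\label{dyadic}
H(B,2t+e,s)=H(B',t,s)\cup H(B'',t,s+t+e),\qquad e\in\{0,1\}.
\end{equation}
The $n^2$ patterns of order $d$ are the {\slshape FHT patterns}. Up to transposition they are those of~\cite{khanipov}.

Recurrence~(\ref{dyadic}) is a circuit with $n^2\log_2 n$ binary gates, and~\cite[theorem 3.9]{khanipov} shows that a fraction $\log_9 8$ of this number is necessary. We first note that a circuit cannot save even one gate.

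\begin{proposition}
Every circuit of $\vee$ gates of fanin at most two which computes the boolean transform for FHT patterns has at least $n^2\log_2 n$ gates.
\end{proposition}
\begin{proof}
Let $w(g)$ be the number of inputs from which a gate $g$ is reachable. For each pattern choose a tree in the circuit which joins its $n$ pixels to its output. Every node has at most two children, so the depths of the leaves add up to at least $n\log_2 n$. Hence the sum of $w(g)$ over the gates of the tree is at least $n\log_2 n$. By~\cite[lemma 3.5]{khanipov}, if $q$ FHT patterns have $w$ common pixels then $qw\leqslant n$. So one gate contributes at most $n$ to all these $n^2$ sums together.
\end{proof}

Now put $F(B,t)=\{s\in\mathbb{Z}_n\mid H(B,t,s)\cap P\ne\varnothing\}$. There are $n$ such sets of each order. For $X\subseteq\mathbb{Z}_n$ let $\partial X=|X\sd(X-1)|$ be the number of {\slshape borders} of $X$, i.e. of places where membership in $X$ changes.

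\begin{lemma}\label{runs}
For every image, the sum of $\partial F(B,t)$ over all sets of orders $0,\dots,d-1$ is at most $4n^2$.
\end{lemma}
\begin{proof}
Let $X=F(B',t)$ and $Y=F(B'',t)-t$. Then $F(B,2t)=X\cup Y$ and $F(B,2t+1)=X\cup(Y-1)$, so
$$|F(B,2t)|+|F(B,2t+1)|-|X|-|Y|=\tfrac12\big(|X\sd Y|+|X\sd(Y-1)|\big).$$
By the triangle inequality the sum in parentheses is at least $\partial Y$. It is also at least $\partial X$, because $|X\sd Y|=|(X-1)\sd(Y-1)|$. Thus the right side is at least $\frac14(\partial X+\partial Y)$.

Let $\Phi_k$ be the total size of the sets of order $k$. Summing over $B$ and $t$, we see that these sets have at most $4(\Phi_{k+1}-\Phi_k)$ borders. It remains to sum over $k$ and use $0\leqslant\Phi_k\leqslant n^2$.
\end{proof}

\begin{theorem}\label{fht_linear}
The boolean transform for FHT patterns can be computed in $O(n^2)$ time using only list operations and additions, subtractions and comparisons of indices.
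\end{theorem}
\begin{proof}
Store a set $X$ as the sorted list of its borders together with one bit telling whether $0\in X$. A cyclic shift or a union takes time linear in the length of the lists, plus a constant. There are $O(n\log n)$ sets and each is used twice, so lemma~\ref{runs} bounds the total time by $O(n^2)$. Encoding the columns and decoding the result also take $O(n^2)$.
\end{proof}

On a word RAM this time bound also follows from packing $\log n$ bits into a word. For digital lines packing saves only a logarithmic factor, whereas the border count carries over, as we show next.

\section{Strip patterns}\label{strips}

Put $\delta_k=\gamma/2^{k+2}$. A {\slshape slope interval of order} $k$ is an interval $A=[j\delta_k,(j+1)\delta_k]\subseteq[0,1]$ with integer $j$. Its left end is denoted by $a_A$. For $k\geqslant1$ it is a half of a slope interval $\hat A$ of order $k-1$. A {\slshape cell of order} $k$ is a pair $(B,A)$ of a block and a slope interval of order $k$. There are $4n/\gamma$ cells of each order. Within a cell the projections hardly move relative to each other: for $p,q\in P_B$ and $a,a'\in A$,
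\begin{equation}\label{drift}
\big|(\pi_a(p)-\pi_a(q))-(\pi_{a'}(p)-\pi_{a'}(q))\big|=|a-a'|\,|x_p-x_q|\leqslant\gamma/4 .
\end{equation}

\begin{definition}
For a non-empty set $R$ of pixels let $\tp_R(a)=\max_{p\in R}\pi_a(p)$ and $\bt_R(a)=\min_{p\in R}\pi_a(p)$. The shadow of $R$ at slope $a$ is the interval $[\bt_R(a),\tp_R(a)]$.
\end{definition}

\begin{definition}\label{clusters}
The clusters of a cell $(B,A)$ of order $0$ are the single pixels of $P_B$. For a cell $(B,A)$ of positive order, call the clusters of $(B',\hat A)$ and $(B'',\hat A)$ its parts. Link two parts if the distance between their shadows at slope $a_A$ is less than $\gamma/2$. The clusters of $(B,A)$ are the unions of parts over the connected components of this graph.
\end{definition}

The clusters of $(B,A)$ partition $P_B$. Clusters of different cells are counted as different even when they coincide as sets. The ends of their shadows play the role of the borders from section~\ref{FHT}.

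\begin{lemma}\label{structure}
The clusters of a cell $(B,A)$ can be numbered $R_1,R_2,\dots$ so that:
\begin{enumerate}
\item[(i)] $\bt_{R_{i+1}}(a)-\tp_{R_i}(a)$ is at least $\gamma/2$ for $a=a_A$ and at least $\gamma/4$ for all $a\in A$;
\item[(ii)] for all $a\in A$, consecutive elements of $\pi_a(R_i)$ differ by less than $\gamma$.
\end{enumerate}
\end{lemma}
\begin{proof}
We use induction over the order. For order $0$ both statements are clear, as $\gamma\leqslant1$.

Two parts are linked exactly when the open $\gamma/4$-neighbourhoods of their shadows at $a_A$ intersect. So the $\gamma/4$-neighbourhoods of the cluster shadows at $a_A$ are the connected components of the union of these neighbourhoods, and are disjoint. This gives (i) for $a=a_A$, and~(\ref{drift}) gives it for the other slopes.

Suppose $u<v$ are consecutive elements of $\pi_a(R_i)$ and $v-u\geqslant\gamma$. Since $a\in\hat A$, by the induction hypothesis each part of $R_i$ projects either into $(-\infty,u]$ or into $[v,\infty)$. Both kinds occur, so two parts of different kinds are linked. But by~(\ref{drift}) their shadows at $a_A$ are at distance at least $3\gamma/4$, a contradiction.
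\end{proof}

\begin{corollary}\label{test}
For a cell $(B,A)$ and $a\in A$, a strip $S(a,J)$ meets $P_B$ if and only if $J$ meets the shadow at slope $a$ of some cluster of $(B,A)$.
\end{corollary}
\begin{proof}
If $J$ meets the shadow of $R$ but misses $\pi_a(R)$, it lies between two consecutive elements of $\pi_a(R)$. Then $|J|<\gamma$ by (ii), which is impossible. The converse is obvious.
\end{proof}

The next lemma is the counterpart of lemma~\ref{runs}. Above every cluster in a block of width $m$ there is an empty corridor. Many rays start in this corridor, run along it and hit their first obstacle after a distance comparable to $m$. A ray has only one first obstacle, so it can be used at only a few scales. We measure sets of rays as in the mean free path formulas of integral geometry~\cite{santalo}.

\begin{lemma}\label{count}
For every image, the total number of clusters in all cells of all orders is $O(n^2)$.
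\end{lemma}
\begin{proof}
There are $8n/\gamma$ cells of orders $0$ and $1$, each with at most $2n$ clusters. It remains to count the clusters of orders $k\geqslant2$.

Let $\eta=\gamma/8$ and attach to each $q\in P$ the {\slshape obstacle} $\sigma_q=\{x_q\}\times[y_q-\eta,y_q]$. In this proof a {\slshape ray} is a quadruple
$$(x,y,a',e)\in\{0,\dots,n-1\}\times[-n,2n]\times[-\tfrac12,\tfrac32]\times\{-1,1\},$$
which passes through the points $(x+et,\,y+ea't)$, $t>0$. Its {\slshape free path} $\tau$ is the least $t>0$ for which this point lies on an obstacle, or $\infty$ if there is none. We use the counting measure in $x,e$ and the Lebesgue measure in $y,a'$. The set of all rays has measure $12n^2$.

Let $R$ be a cluster of a cell $(B,A)$ of order $k\geqslant2$. Put $m=2^k$ and $a=a_A$, and choose $p\in R$ with $\pi_a(p)=\tp_R(a)$. Call $y-ax-\pi_a(p)$ the {\slshape height} of a point $(x,y)$. By lemma~\ref{structure}(i), every pixel of $P_B$ has height at most $0$ or at least $4\eta$. Therefore
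\begin{equation}\label{corridor}
\text{no obstacle in the columns of $B$ has a point of height in $(0,3\eta)$.}
\end{equation}
Take the first $m/4$ columns of $B$ if $x_p\in B''$, and the last $m/4$ columns if $x_p\in B'$. Let $\Gamma(R)$ consist of the rays which start in one of these columns at a height $u\in[\eta,2\eta]$ and pass through $\sigma_p$.

For such a ray the distance $\ell=|x-x_p|$ satisfies $m/4<\ell<m$. As $t$ goes from $0$ to $\ell$, the ray stays over $B$ and its height decreases linearly from $u$ to some $v\in[-\eta,0]$. For $t<\ell/2$ the height is greater than $(u+v)/2\geqslant0$ and at most $2\eta$. By~(\ref{corridor}) we get $\ell/2\leqslant\tau\leqslant\ell$. Hence
\begin{equation}\label{ray}
m/8<\tau<m,\qquad |a'-a|=\frac{u-v}{\ell}<\frac{12\eta}{m}=6\delta_k .
\end{equation}
Since $6\delta_k<\frac12$ and $y=y_p+a(x-x_p)+u\in[-n,2n]$, the ranges allowed for $a'$ and $y$ exclude no choice of $x$, $u$ and $v$. For fixed $x$ and $y$, the slope $a'$ runs over an interval of length $\eta/\ell$. So the measure of $\Gamma(R)$ is at least
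$$\frac m4\cdot\eta\cdot\frac\eta m=\frac{\eta^2}{4}.$$

Now fix a ray and count the clusters $R$ for which it belongs to $\Gamma(R)$. Its free path depends only on the ray and on $P$, so~(\ref{ray}) leaves at most $3$ values of $m$. Given $m$, the column $x$ determines $B$, and~(\ref{ray}) leaves at most $12$ intervals $A$. Given the cell, $\tp_R(a_A)=y-a_Ax-u$ lies in a known interval of length $\eta$, which by lemma~\ref{structure}(i) leaves at most one cluster. Every ray is thus counted at most $36$ times, and there are at most $36\cdot12n^2\cdot4/\eta^2$ clusters of orders $k\geqslant2$.
\end{proof}

\section{The algorithm}\label{algorithm}

To apply corollary~\ref{test} we need the shadows exactly. The functions $\tp_R$ and $\bt_R$ are piecewise linear and may have many pieces, so we cannot afford to copy or scan them at every order. We pass them on from one order to the next by cutting and joining lists.

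\begin{definition}
An upper chain of a set $R$ over an interval $A$ is a doubly linked list of pieces $(p,\alpha,\beta)$, where $p\in R$, $\alpha<\beta$ and $\tp_R(a)=\pi_a(p)$ for $a\in[\alpha,\beta]$, such that the intervals $[\alpha,\beta]$ tile $A$ from left to right. The chain is given by pointers to its first and last pieces.
\end{definition}

{\slshape Lower chains} represent $\bt_R$ in the same way. Rotating the image by $180^\circ$ preserves slopes and exchanges the two kinds, so we describe the operations for upper chains only. Every end of a piece will be a multiple of $\delta_d$ or the slope of a line through two pixels, so arithmetic on pieces takes constant time.

The first operation is a dual form of the classical merging of separated convex hulls~\cite{preparata}.

\begin{lemma}[Joining]\label{join}
Let non-empty sets $V\subseteq P_{B'}$ and $U\subseteq P_{B''}$ be given by upper chains over $A$. An upper chain of $U\cup V$ over $A$ can be obtained by deleting some number $z$ of pieces and shortening at most two, in $O(1+z)$ time. It is either one of the two given chains, or it follows $\tp_U$ up to a computed slope $c$ and $\tp_V$ after it.
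\end{lemma}
\begin{proof}
Since $V$ lies to the left of $U$, the function $g=\tp_V-\tp_U$ is strictly increasing. We evaluate it at the ends of $A$. If it has no zero in the interior of $A$, we keep one chain and delete the other. Otherwise let $a^*$ be this zero, as yet unknown.

Let $(p,\alpha,\beta)$ be the last remaining piece of $U$ and $(q,\alpha',\beta')$ the first remaining piece of $V$. We maintain the condition $\alpha'\leqslant a^*\leqslant\beta$, which holds initially. Let $c$ be the zero of the increasing linear function $a\mapsto\pi_a(q)-\pi_a(p)$. If $c\leqslant\alpha$ then $g(\alpha)\geqslant\pi_\alpha(q)-\pi_\alpha(p)\geqslant0$, so $a^*\leqslant\alpha$, and we delete the last piece of $U$ and repeat. Otherwise, if $c\geqslant\beta'$, then similarly $a^*\geqslant\beta'$, and we delete the first piece of $V$ and repeat. Neither list becomes empty because $a^*$ is interior.

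Eventually $\alpha<c<\beta'$. Replace $\tp_U(a)$ by $\pi_a(p)$ for $a\geqslant\alpha$, and $\tp_V(a)$ by $\pi_a(q)$ for $a\leqslant\beta'$. The modified function $g$ is still strictly increasing and vanishes at $c$. It also vanishes at $a^*$, since $\alpha'\leqslant a^*\leqslant\beta$. Hence $c=a^*$. We shorten the two pieces to $(p,\alpha,c)$ and $(q,c,\beta')$ and link them.
\end{proof}

The second operation cuts each chain at the midpoint of its slope interval. A binary search for the midpoint could cost a logarithmic factor. We avoid it by computing for each piece in advance when it will be cut.

\begin{lemma}[Cutting]\label{cut}
With $O(n^2)$ preprocessing and $O(1)$ extra time for each creation, shortening or deletion of a piece, the following can be done for $k=1,\dots,d$. When the existing upper chains are those of the $N$ clusters of order $k-1$, all of them can be cut at the midpoints of their slope intervals in $O(N+n)$ time. At most one piece is added for each chain.
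\end{lemma}
\begin{proof}
The {\slshape rank} of a piece $(p,\alpha,\beta)$ is the least $r\in\{0,\dots,d\}$ such that $(\alpha,\beta]$ contains a multiple of $\delta_r$, or $\infty$ if there is none. It is $\infty$ when $\lfloor\alpha/\delta_d\rfloor=\lfloor\beta/\delta_d\rfloor$. Otherwise it is $\max(0,d-t)$, where $2^t$ is the highest bit in which these two integers differ. So it is found in constant time by an exclusive or and a table of size $O(n)$. For each rank we maintain a doubly linked list of all existing pieces of that rank.

Consider the chain of a cluster $R$ of a cell $(B,A)$ of order $k-1$, and let $\mu$ be the midpoint of $A$. Exactly one of its pieces has $\alpha<\mu\leqslant\beta$. Call it the {\slshape middle} piece. If it is the last piece, we reach it directly. If not, $(\alpha,\beta]$ lies in the interior of $A$ and the piece has rank $k$. Conversely, a piece of rank $k$ has an odd multiple of $\delta_k$ in $(\alpha,\beta]$, so it is the middle piece of its chain. Scanning the list of rank $k$ therefore finds all the missing middle pieces in $O(N)$ time.

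We still have to find the cluster $R$ which owns such a piece $(p,\alpha,\beta)$. Its cell $(B,A)$ is determined by $x_p$ and $\alpha$. Since $\pi_\mu(p)=\tp_R(\mu)$, inequality~(\ref{drift}) gives
$$\pi_{a_A}(p)\leqslant\tp_R(a_A)\leqslant\pi_{a_A}(p)+\gamma/4,$$
and by lemma~\ref{structure}(i) no other cluster of the cell satisfies this. Before the scan we enter each cluster of order $k-1$ into a table indexed by its cell and by $\lfloor4\,\tp_R(a_A)/\gamma\rfloor$. Different clusters get different entries, and the owner is found by inspecting two of them. The table has $O(n^2)$ entries. It is initialized once, and the $N$ entries used are erased after the scan.

Knowing its first, middle and last pieces, we cut each chain in constant time. The middle piece is divided in two if $\mu<\beta$.
\end{proof}

\begin{proposition}\label{build}
In $O(n^2)$ time and space one can construct:
\begin{enumerate}
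\item for each cell $(B,A)$, the ordered array of records of its clusters $R$, with the values $\tp_R(a_A)$;
\item pointers which allow $\tp_R(a)$ and $\bt_R(a)$ to be evaluated in $O(\log n)$ time for each such $R$ and each $a\in A$;
\item upper and lower chains of all clusters of order $d$, with $O(n^2)$ pieces in total.
\end{enumerate}
\end{proposition}
\begin{proof}
Each chain of order $0$ has one piece. To pass from order $k-1$ to order $k$, first cut all chains by lemma~\ref{cut}. A cluster of order $k-1$ is a part of exactly two cells of order $k$, and each of these cells receives its own half of the chain.

In a cell $(B,A)$ of order $k$, read the shadows of the parts at $a_A$ from the first pieces of their chains. The parts from $B'$ are already sorted, and so are those from $B''$. Merging the two lists by the lower ends of the shadows and sweeping the result gives the new clusters in order. The time is linear in the number of parts, plus a constant.

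For a new cluster $R$, let $V$ and $U$ be its highest parts from $B'$ and $B''$. By lemma~\ref{structure}(i) they are the highest at every slope in $A$, so $\tp_R=\max(\tp_U,\tp_V)$ on $A$. We join their upper chains by lemma~\ref{join}, or take the chain unchanged if only one of $U,V$ exists. The upper chains of the other parts of $R$ are deleted. In the record of $R$ we keep pointers to $U$ and $V$ together with the slope $c$, or a single pointer if only one chain survives. To evaluate $\tp_R(a)$ later, we follow these pointers down to a pixel, with at most one comparison per order. Lower chains are treated symmetrically.

By lemma~\ref{count} there are $O(n^2)$ clusters in all. Pieces are created only at order $0$ and in cutting, $O(1)$ per cluster, and each is deleted at most once. Apart from the deletions and the preprocessing, we spend constant time per cluster and per cell, and there are $O(n\log n)$ cells.
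\end{proof}

\begin{theorem}\label{main}
For every Hough family, the boolean transform of an $n\times n$ image can be computed deterministically in $O(n^2)$ time on a word RAM. In particular, this holds for the transform~(\ref{hough}).
\end{theorem}
\begin{proof}
Apply proposition~\ref{build}, sort the $O(n)$ slopes and assign each of them to a slope interval of order $d$ containing it. By lemma~\ref{structure}(i) a cell has $O(n)$ clusters. Going through the slopes in increasing order and advancing a pointer along each chain, we obtain the sorted list of shadows for every slope. This takes $O(n^2)$ time in total.

Fix a slope. For each multiple $z$ of $\gamma/4$ in $[-n,n]$, tabulate the first shadow with upper end at least $z$. This takes $O(n)$ time. The upper ends are at least $\gamma/4$ apart, so for any interval $J$ the table gives in constant time the first shadow which is not entirely below $J$. By corollary~\ref{test}, the strip contains a black pixel exactly when this shadow exists and meets $J$.
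\end{proof}

The structure does not depend on the family, so it also answers queries about strips which are not known in advance.

\begin{theorem}\label{query}
A binary $n\times n$ image can be preprocessed deterministically in $O(n^2)$ time and space on a word RAM so that, for any full strip of thickness at least $\gamma$, one can:
\begin{enumerate}
\item decide in $O(\log n)$ time whether it contains a black pixel;
\item list its $K\geqslant1$ leftmost or rightmost black pixels in a given range of columns, or all of them if there are fewer, in $O(K\log^2 n)$ time.
\end{enumerate}
If the black pixels are regarded as closed unit squares, the first point at which a given ray meets one of them can be found in $O(\log^2 n)$ time.
\end{theorem}
\begin{proof}
We first test in $O(\log n)$ time whether $S(a,J)$ meets $P_B$ for a given block $B$. Choose a cell $(B,A)$ with $a\in A$, and let $x_B$ be the first column of $B$. For its clusters put $t_R=\tp_R(a_A)-(a-a_A)x_B$. These numbers increase in steps of at least $\gamma/2$, and
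$$t_R-\gamma/4\leqslant\tp_R(a)\leqslant t_R .$$
Find by binary search the first cluster with $t_R\geqslant\inf J$. If there is none, all shadows lie below $J$. Otherwise the earlier shadows lie below $J$, and the next one, if any, has its upper end above $\inf J$. So by corollary~\ref{test} it is enough to evaluate two shadows exactly, which takes $O(\log n)$ time by proposition~\ref{build}. The block of order $d$ gives item 1.

For item 2, split the range into $O(\log n)$ blocks and find the first one which passes the test. Descend in it to the first column containing a black pixel of the strip. This takes $O(\log n)$ tests. The required pixels of this column are consecutive in an array of order $0$ and are located by binary search. If more pixels are needed, repeat with the rest of the range. The search from the right is symmetric.

For a ray, use the strip~(\ref{squares}), which has at most three pixels in each column. Inspect directly the at most two columns whose squares cover the abscissa of the origin. Then inspect the first column beyond them, in the direction of the ray, in which the strip has a black pixel.
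\end{proof}

\begin{corollary}\label{truncated}
For a Hough family and $K\geqslant1$, all the numbers $\min(K,|S\cap P|)$ can be computed in $O(Kn^2\log^2 n)$ time.\qed
\end{corollary}

Applied to the negative image, this finds all digital lines of~(\ref{hough}) with fewer than $K$ white pixels.

\section{Grey-level images}\label{grey}

Emptiness tests on random samples give approximate counts~\cite{cohen, aronov}. We use this known reduction to pass from theorem~\ref{main} to the ordinary Hough transform. The patterns remain exact, and the error in each sum is small relative to that sum. A random word is assumed to cost unit time.

\begin{theorem}\label{approx}
Let the pixel values $f_p$ be integers in $[0,n^c]$ for a constant $c$, and let $1/n\leqslant\varepsilon\leqslant1$. For every Hough family, a randomized algorithm finds in $O(\varepsilon^{-2}n^2\log^2 n)$ time estimates of the sums $\sum_{p\in S}f_p$ which, with probability at least $1-1/n$, all have relative error at most $\varepsilon$.
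\end{theorem}
\begin{proof}
One boolean transform of the support of $f$ finds the zero sums. For each $j=0,\dots,\lceil(c+2)\log_2 n\rceil$, paint every pixel $p$ black independently with probability $1-\exp(-f_p/2^j)$. A strip with sum $W$ then has no black pixels with probability $w_j=\exp(-W/2^j)$. Repeat this $O(\varepsilon^{-2}\log n)$ times for each $j$, applying theorem~\ref{main} each time. By Hoeffding's inequality and the union bound, with probability at least $1-1/n$ the observed frequencies satisfy $|\hat w_j-w_j|\leqslant\varepsilon/100$ for all strips and all $j$. It is enough here to know the painting probabilities to within $\varepsilon/(200n^2)$, since this changes each $w_j$ by at most $\varepsilon/200$. Computing them takes $O(\log n)$ time per pair $(p,j)$.

Let $W\geqslant1$. If $2^{j-1}<W\leqslant2^j$, then $e^{-1}\leqslant w_j<e^{-1/2}$ and so $\hat w_j\in[\frac13,\frac23]$. The algorithm takes any $j$ with $\hat w_j\in[\frac13,\frac23]$ and returns $-2^j\ln\hat w_j$. For this $j$ we have $w_j\in[0.32,0.68]$, so the relative error is
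$$\frac{|\ln\hat w_j-\ln w_j|}{|\ln w_j|}\leqslant\frac{\varepsilon/100}{0.32\cdot0.38}<\frac\varepsilon{10}.$$
This leaves room for evaluating the logarithm to $O(\log n)$ bits.
\end{proof}

The other grey-level extension of $\vee$ is the maximum, which gives the maximum intensity projections of the image. Here we use the following range searching result~\cite{csw, matousek}. For fixed $\delta>0$ and $N\leqslant s\leqslant N^2$, a set of $N$ points in the plane with weights from a commutative semigroup can be preprocessed in $O(s^{1+\delta})$ time so that the total weight in a query triangle is found in $O(N^{1+\delta}/\sqrt s)$ time. Choosing the admissible $s$ closest to $(Nq)^{2/3}$, we answer $q$ queries in time
\begin{equation}\label{range}
O\big((N^{2/3}q^{2/3}+N+q)N^{2\delta}\big).
\end{equation}
The pixels of a strip are those of a closed parallelogram, so their maximum takes two queries. Applied to the whole image, (\ref{range}) gives the exponent $8/3$ again. The boolean transform lowers it.

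\begin{theorem}\label{max}
Let each pixel value fit in a word. For every Hough family and every fixed $\delta>0$, the maxima $\max_{p\in S}f_p$ over all its non-empty strips can be computed exactly in $O(n^{5/2+\delta})$ time.
\end{theorem}
\begin{proof}
Sort the pixels by value and cut the sorted list into $\lceil\sqrt n\rceil$ groups of $O(n^{3/2})$ pixels. One boolean transform per group finds, in $O(n^{5/2})$ total time, the highest group met by each strip. The maximum over the strip is attained in this group. Let $q_i$ strips be assigned to group $i$, so that $\sum_i q_i=O(n^2)$, and apply~(\ref{range}) to each group. By concavity $\sum_i q_i^{2/3}=O(n^{1/6}n^{4/3})=O(n^{3/2})$. The total time is therefore $O(n^{5/2+3\delta})$, and it remains to rename $\delta$.
\end{proof}

\section{Conclusion}\label{conclusion}

The $\Omega(n^2\log n)$ bound for $\vee$-circuits does not extend to algorithms which look at the image. On a word RAM the boolean transform takes $O(n^2)$ time both for FHT patterns and for Hough families of full strips, so exact digital lines cost asymptotically no more than their dyadic approximations. In both cases the reason is that the borders between free and occupied lines number $O(n^2)$ over all scales together. The constant in lemma~\ref{count} is large, and we have neither optimized it nor tested the algorithm experimentally.

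Several questions remain. We do not know whether the exact maxima of theorem~\ref{max} can be found in near-linear time, or whether the ray shooting time can be lowered to $O(\log n)$ in linear space. Our algorithms branch on the data, so they do not settle whether general boolean circuits, with $\wedge$ and $\neg$ allowed, can compute either transform with $o(n^2\log n)$ gates. It would also be interesting to extend theorem~\ref{main} to digital planes in a three-dimensional image, where the chains would have to be replaced by convex surfaces.

\begin{thebibliography}{99}

\bibitem{aronov} B. Aronov, S. Har-Peled. On approximating the depth and related problems. \emph{SIAM J. Comput.} 38(3), 2008.

\bibitem{bradyyong} M. L. Brady, W. Yong. Fast parallel discrete approximation algorithms for the Radon transform. \emph{Proc. 4th ACM Symposium on Parallel Algorithms and Architectures}, 91--99, 1992.

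\bibitem{chanzheng} T. M. Chan, D. W. Zheng. Simplex range searching revisited: how to shave logs in multi-level data structures. arXiv:2210.10172, 2022.

\bibitem{csw} B. Chazelle, M. Sharir, E. Welzl. Quasi-optimal upper bounds for simplex range searching and new zone theorems. \emph{Algorithmica} 8, 1992.

\bibitem{cohen} E. Cohen. Size-estimation framework with applications to transitive closure and reachability. \emph{J. Comput. Syst. Sci.} 55(3), 1997.

\bibitem{gotz} W. A. G\"otz, H. J. Druckm\"uller. A fast digital Radon transform --- an efficient means for evaluating the Hough transform. \emph{Pattern Recognition} 29(4), 1996.

\bibitem{karpenko} S. M. Karpenko, E. I. Ershov. Analysis of properties of dyadic patterns for the fast Hough transform. \emph{Problems of Information Transmission} 57(3), 292--300, 2021.

\bibitem{fht2sp} D. Kazimirov, D. Nikolaev. A high-accuracy fast Hough transform with linear-log-cubed computational complexity for arbitrary-shaped images. arXiv:2509.00231, 2025.

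\bibitem{khanipov} T. M. Khanipov. Computational complexity lower bounds of certain discrete Radon transform approximations. arXiv:1801.01054, 2018.

\bibitem{ensemble} T. M. Khanipov. Ensemble computation approach to the Hough transform. arXiv:1802.06619, 2018.

\bibitem{matousek} J. Matou\v{s}ek. Efficient partition trees. \emph{Discrete Comput. Geom.} 8, 1992.

\bibitem{mms} J. S. B. Mitchell, D. M. Mount, S. Suri. Query-sensitive ray shooting. \emph{Int. J. Comput. Geom. Appl.} 7(4), 1997.

\bibitem{asd2} D. Nikolaev, E. Ershov, A. Kroshnin, E. Limonova, A. Mukovozov, I. Faradzhev. On a fast Hough/Radon transform as a compact summation scheme over digital straight line segments. \emph{Mathematics} 11(15), 2023.

\bibitem{preparata} F. P. Preparata, S. J. Hong. Convex hulls of finite sets of points in two and three dimensions. \emph{Commun. ACM} 20(2), 1977.

\bibitem{santalo} L. A. Santal\'o. \emph{Integral Geometry and Geometric Probability}. Addison-Wesley, 1976.

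\bibitem{cddt} C. Walsh, S. Karaman. CDDT: fast approximate 2D ray casting for accelerated localization. arXiv:1705.01167, 2017.

\bibitem{wang} H. Wang. Algorithms for subpath convex hull queries and ray-shooting among segments. arXiv:2002.10672, 2020.

\end{thebibliography}

\end{document}
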